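# $k$-Clustering with non-Euclidean distances: Lower bounds from Clique, and a jump at $p=1$ in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-Clustering we are given $n$ vectors in $\mathbb Z^d$ and look for $k$ centroids in $\mathbb R^d$ minimizing the total distance $\sum_x\min_i\|x-c_i\|_p^p$. Fomin, Golovach and Simonov observed that brute force solves the problem in time $n^{O(kd)}$ for $p\in[0,1]$, and asked for a matching lower bound. For every fixed order $p\neq 2$ that is rational or $\infty$, and for all $k\ge2$ and $d\ge3$, we reduce Clique with clique size $\Omega(kd)$ to $k$-Clustering in polynomial time. Hence, for rational $p\in[0,1]$, the exponent $kd$ is optimal up to a constant factor, unless $m$-cliques can be found in time $f(m)|V|^{o(m)}$. In the plane, under the same assumption, the optimal exponent is $\Theta(\sqrt k)$ for $p=1$ and $\Theta(k)$ for every rational $0<p<1$. For all the orders above, the planar problem is W[1]-hard parameterized by $k$.

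## 1 Introduction

For $x,y\in\mathbb R^d$ and $0<p<\infty$, put
$$\operatorname{dist}_p(x,y)=\sum_{i=1}^d|x[i]-y[i]|^p .$$
The Hamming distance $\operatorname{dist}_0$ counts the coordinates in which $x$ and $y$ differ, and $\operatorname{dist}_\infty(x,y)=\max_i|x[i]-y[i]|$. Throughout, $p$ is fixed and is either a nonnegative rational or $\infty$. Hidden constants may depend on $p$.

> **$k$-Clustering with distance $\operatorname{dist}_p$**
>
> *Input:* A multiset $X$ of $n$ vectors in $\mathbb Z^d$, an integer $k\ge1$, and a number $D\ge0$.
>
> *Task:* Decide whether there are centroids $c_1,\dots,c_k\in\mathbb R^d$ with $\sum_{x\in X}\min_i\operatorname{dist}_p(x,c_i)\le D$.

The order $p=1$ gives rectilinear $k$-Median, and $p=2$ gives $k$-Means.

Fomin, Golovach and Simonov [6] showed that the complexity of this problem, parameterized by $D$, depends on $p$. It is fixed-parameter tractable for $p\in(0,1]$ and W[1]-hard for $p\in\{0,\infty\}$. They also considered the parameter $k+d$. For $p\in[0,1]$, every coordinate of an optimal centroid can be taken from the input, which gives an $n^{O(kd)}$ algorithm. They proved that their auxiliary problem Cluster Selection is W[1]-hard in the dimension for $p=1$, and left open whether $k$-Clustering has a lower bound matching the algorithm.

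More is known for the Euclidean distance. Inaba, Katoh and Imai [7] solve $k$-Means with $O(n^{kd+1})$ arithmetic operations. Cohen-Addad, de Mesmay, Rotenberg and Roytman [2] studied centroids chosen from a given list. They reduced Partial Vertex Cover to this version in dimension four, and solved it in the plane in time $n^{O(\sqrt k)}$. They also gave a planar lower bound for a version with penalties.

The closest work to ours is by Bai, Fomin and Xu [1], who treat $k$-Means with unrestricted centroids. They give a reduction from Multicolored Clique that matches the exponent $kd$ for $k\ge 2$ and $d\ge3$, and a planar algorithm with exponent $O(k/(\log k)^{2/3})$. We know of no corresponding lower bound for any $p\ne2$.

**Our results and approaches.** We answer the question of [6] for the non-Euclidean orders. In the reductions below, $G$ is a graph and $m,k,d$ are given in unary. All numbers in the output are polynomially bounded integers, and vectors may be repeated.

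**Theorem 1.** *Let $p\in[0,\infty]\setminus\{2\}$. Given $G$, $m$, $k\ge2$ and $d\ge3$ with $kd\ge15m$, one can construct in polynomial time an instance of $k$-Clustering in $\mathbb Z^d$ that is a yes-instance if and only if $G$ has an $m$-clique.*

In the plane, Voronoi separators usually reduce the exponent to $\sqrt k$. This fails for every order strictly between $0$ and $1$, although these distances are metrics and are tractable for the parameter $D$.

**Theorem 2.** *Let $0<p<1$. The conclusion of Theorem 1 holds for $d=2$ and every $k\ge 2m$.*

At $p=1$ the square root appears.

**Theorem 3.** *Let $p\in[1,\infty]\setminus\{2\}$. The conclusion of Theorem 1 holds for $d=2$ and every $k\ge2m^2$. For $p\in\{1,\infty\}$, planar $k$-Clustering is solvable in time $n^{O(\sqrt k)}$ times a polynomial in the input length.*

**Theorem 4.** *For $p=0$ and $d=2$, $k$-Clustering is NP-hard, and it is W[1]-hard parameterized by $k$.*

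Thus for every $p\neq2$ the problem is W[1]-hard parameterized by $k$ when $d=2$, and parameterized by $d$ when $k=2$. Both special cases are also NP-hard. NP-hardness was known for particular orders; see [5, 6, 11].

Refutations of the Exponential Time Hypothesis have recently been announced (see [12]), so we do not use it. As in [1], our quantitative statements rest on the *Clique Hypothesis*: no algorithm decides whether $G$ has an $m$-clique in time $f(m)|V(G)|^{o(m)}$ for a computable $f$. Theorems 1–3 immediately give the following, where $|I|$ is the input length.

**Corollary 5.** *Assume the Clique Hypothesis, and let $f$ be computable. Then $k$-Clustering cannot be solved*

1. *in time $f(k,d)|I|^{o(kd)}$ for $p\ne2$, even if one of $k\ge2$ and $d\ge3$ is fixed;*
2. *in time $f(k)|I|^{o(k)}$ for $0<p<1$ and $d=2$;*
3. *in time $f(k)|I|^{o(\sqrt k)}$ for $p\in[1,\infty]\setminus\{2\}$ and $d=2$.*

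Since Theorem 1 lets us prescribe both $k$ and $d$, it also excludes exponents such as $k+d$.

| order | $d=2$ | $d\ge3$ |
|---|---|---|
| $p=0$ | W[1]-hard [Thm 4] | $\Theta(kd)$ [Thm 1] |
| $0<p<1$ | $\Theta(k)$ [Thm 2] | $\Theta(kd)$ [Thm 1] |
| $p\in\{1,\infty\}$ | $\Theta(\sqrt k)$ [Thm 3] | $\Theta(kd)$ [Thm 1] |
| $1<p<\infty$, $p\ne2$ | $\Omega(\sqrt k)$ [Thm 3] | $\Omega(kd)$ [Thm 1] |
| $p=2$ | $O(k/(\log k)^{2/3})$ [1] | $\Theta(kd)$ [1, 7] |

*Table 1: The exponent of $n$ for $k\ge2$. Lower bounds on exponents assume the Clique Hypothesis. For $0<p<1$ the upper bounds are those of [6] and assume exact arithmetic with $p$-th powers.*

The difficulty is that the centroids are free, so we cannot offer them a list of choices. We instead fix $k$ base points and arrange that each centroid stays very close to one of them. The displacements of the centroids then encode the clique.

Heavy segments of input vectors charge a convex quadratic function of the displacements. Light vectors near the boundary of two Voronoi cells charge a concave function of one linear form $t$ in the displacements. We choose this function to be $\operatorname{dist}(t,S)^2-t^2$ for a finite set $S$. The terms $-t^2$ cancel the quadratic part, and what remains is a system of constraints $t\in S$.

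After this reduction, one only has to find base points whose cells touch in suitable directions. For $p<1$, well-spaced points on the diagonal of the plane have pairwise touching cells, which explains the jump at $p=1$. Placing input vectors between two possible centroids, and using uniform densities of vectors, are ideas that also appear in [2].

Section 2 fixes notation, and Section 3 develops the general reduction. Section 4 applies it to $0<p<\infty$. Sections 5 and 6 treat $p=0$ and $p=\infty$, and Section 7 lists open problems.

## 2 Preliminaries and notation

**Distances.** We write $[r]=\{1,\dots,r\}$, $\mathbf e_j$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm. The notation $\alpha=\beta\pm\gamma$ in an estimate means $|\alpha-\beta|\le\gamma$. For a real $t$ and a finite set $S$, let $\operatorname{dist}(t,S)=\min_{s\in S}|t-s|$.

For $p>0$ let $N(v)=\operatorname{dist}_p(v,0)$. This function is homogeneous of degree $\bar p$, where $\bar p=p$ for finite $p$ and $\bar p=1$ for $p=\infty$. It satisfies
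$$(\|v\|/\sqrt d)^{\bar p}\le N(v)\le d\,\|v\|^{\bar p}.\tag{1}$$

**Padding.** For $p>0$, both $d$ and $k$ can be increased without changing the answer. To increase $d$, append zero coordinates. To increase $k$ by one, add a vector whose first coordinate differs from all others by more than $2D^{1/\bar p}$; it needs a centroid of its own.

We can increase the clique size $m$ by adding universal vertices to $G$. We assume that $G$ has an edge, since other inputs are trivial.

**Real numbers.** Our intermediate constructions use rational powers, and roots of explicit monotone functions whose derivative is at least inverse polynomial. The output depends only on approximations of inverse polynomial accuracy, and these are computable in polynomial time.

## 3 From Clique to $k$-Clustering

In this section $p\in(0,\infty]\setminus\{2\}$.

### 3.1 Sums and differences

Let $H$ be a graph with an arbitrary orientation. Every edge $uv$ gives two *tests*, with linear forms $y_u+y_v$ and $y_u-y_v$ on $\mathbb R^{V(H)}$. We denote the form of a test $e$ by $\ell_e$. The mixed terms of the two squares cancel, so
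$$\sum_e\ell_e(y)^2=\sum_{v\in V(H)}2\deg(v)\,y_v^2.\tag{2}$$
Given finite nonempty sets $S_e$, put $\mathcal E(y)=\sum_e\operatorname{dist}(\ell_e(y),S_e)^2$.

The next lemma combines two standard tools, Sidon sets [4] and Grid Tiling [9].

**Lemma 6.** *Let $H$ be $K_{m,m}$ or the $2m\times m$ grid. Given $G$, one can compute in polynomial time nonempty sets $S_e$ of polynomially bounded integers with the following property. If $G$ has an $m$-clique, then $\mathcal E(y)=0$ for some $y$. Otherwise $\mathcal E(y)\ge4$ for all $y$.*

*Proof.* We first express Clique as a constraint system. Its variables are the edges of a perfect matching $M$ of $H$. Each edge of $H$ outside $M$ carries a relation between the two variables that it touches.

For $K_{m,m}$, take any perfect matching. Each variable ranges over $V(G)$, and each relation is adjacency in $G$.

For the grid, take the matching whose contraction is the $m\times m$ grid. The variable $(i,j)$ ranges over the pairs $(a,a)$ with $a\in V(G)$ if $i=j$, and over the ordered pairs $(a,b)$ of adjacent vertices if $i\neq j$. Neighbors with equal $i$ must agree on the first entry, and neighbors with equal $j$ on the second.

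In both cases the system is satisfiable exactly when $G$ has an $m$-clique.

Rename the domains as disjoint subsets of $[\nu]$, and put $s_\alpha=8(\alpha+2\nu\alpha^2)$. The sum $s_\alpha+s_\beta$ determines $\alpha+\beta\in[2,2\nu]$, by reducing $(s_\alpha+s_\beta)/8$ modulo $2\nu$. It then determines $\alpha^2+\beta^2$, and hence $\{\alpha,\beta\}$. Define the sets as follows.

- For $uv\in M$, the difference test gets $\{0\}$. The sum test gets all $2s_\alpha$ with $\alpha$ in the domain of $uv$.
- For $uv\notin M$, the difference test gets all $s_\alpha-s_\beta$ with $\alpha,\beta\in[\nu]$. The sum test gets all $s_\alpha+s_\beta$ with $(\alpha,\beta)$ in the relation of $uv$.

Given a satisfying assignment, put $y_u=y_v=s_\alpha$ whenever $uv\in M$ has value $\alpha$. Then $\mathcal E(y)=0$.

Conversely, let $\mathcal E(y)<4$. Every form is then at distance less than $2$ from its set. For $uv\in M$, this gives a value $\alpha$ in its domain with $|y_u-s_\alpha|<2$ and $|y_v-s_\alpha|<2$. Consider an edge outside $M$ whose ends have received the values $\alpha$ and $\beta$. The number $s_\alpha+s_\beta$ is at distance less than $6$ from the set of the sum test. All these numbers are multiples of $8$, so it belongs to that set. As the domains are disjoint, $(\alpha,\beta)$ is in the relation. ∎

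### 3.2 Frames

For finite $p$, call a quadratic form on $\mathbb R^d$ *admissible* if it is a sum of terms $w\,\delta[j]^2$. For $p=\infty$, it must be a sum of terms $w(\delta[j]\pm\delta[l])^2$ with $j\ne l$. In both cases the *weights* $w$ are positive, and no square is repeated.

**Definition 7 (Frame).** A *frame* consists of base points $a_1,\dots,a_k\in\mathbb R^d$, admissible forms $q_1,\dots,q_k$, and a list of probes. A *probe* is a point $x$ with two indices $i\neq j$ such that $N(a_i-x)=N(a_j-x)$ and $N$ has gradients $g$ at $a_i-x$ and $g'$ at $a_j-x$. For $z=(z_1,\dots,z_k)\in(\mathbb R^d)^k$, put
$$Q(z)=\sum_i q_i(z_i),\qquad L(z)=\langle g,z_i\rangle-\langle g',z_j\rangle .$$
We call $L$ the *form of the probe*. The frame is *bounded by $B\ge2$* if the following hold.

- **(F1)** The numbers $k$ and $d$, the number of probes, all weights, and the norms of all base points, probes and gradients are at most $B$. Base points are at Euclidean distance at least $1$ from each other, and $q_i(\delta)\ge\|\delta\|^2/B$.
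- **(F2)** Every probe satisfies $\|g-g'\|\ge1/B$, and $N(a_l-x)\ge N(a_i-x)+1/B$ for $l\notin\{i,j\}$.
- **(F3)** For every probe, both $a_i-x$ and $a_j-x$ have the following property. For finite $p$, all coordinates have absolute value at least $1/B$. For $p=\infty$, one coordinate exceeds all others in absolute value by at least $1/B$.

In this subsection, $K$ stands for a positive quantity bounded by $B^{O(1)}$. It may grow from one occurrence to the next, but it never depends on the parameters $\eta$ and $\tau$ introduced below. By (F3), if $v$ is $a_i-x$ or $a_j-x$, then
$$N(v+\delta)=N(v)+\langle\nabla N(v),\delta\rangle\pm K\|\delta\|^2\qquad\text{for }\|\delta\|\le1/K.\tag{3}$$

We first show that every admissible form is locally the cost of serving a suitable mass distribution, which we call its *anchor*.

**Lemma 8.** *Let $q$ be one of the forms of a frame bounded by $B$. There is a measure $\mu_q$, a sum of at most $K$ uniform measures on segments, with the following properties. It lies within distance $K$ of the origin. Its total mass and the value at $0$ of*
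$$U(\delta)=\int N(\delta-x)\,d\mu_q(x)$$
*are in $[1/K,K]$. The function $U$ is nondecreasing along every ray from the origin, and*
$$U(\delta)=U(0)+q(\delta)\pm K\|\delta\|^3\qquad\text{for }\|\delta\|\le1/K.\tag{4}$$

*Proof.* Let $p$ be finite and $q(\delta)=\sum_jw_j\delta[j]^2$. Put $r_j=(2w_j/p)^{1/(p-2)}$, which lies in $[1/K,K]$. This is the step that needs $p\ne2$. Take the uniform probability measure on the segment from $-(r_1,\dots,r_d)$ to $(r_1,\dots,r_d)$. Then
$$U(\delta)=\sum_jr_j^p\,u(\delta[j]/r_j),\qquad u(t)=\tfrac12\int_{-1}^1|t-s|^p\,ds .$$
The function $u$ is even, and $u'(t)=\frac12(|t+1|^p-|t-1|^p)>0$ for $t>0$. For $|t|\le1/2$,
$$u(t)=\frac{(1+t)^{p+1}+(1-t)^{p+1}}{2(p+1)}=\frac1{p+1}+\frac p2t^2+O(t^4).$$
Since $\frac p2r_j^{p-2}=w_j$, the claims follow.

Now let $p=\infty$. For a term $w(\delta[j]+\sigma\delta[l])^2$ with $\sigma=\pm1$, take the two segments
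$$\pm\bigl(2\mathbf e_j-\sigma(2+s)\mathbf e_l\bigr),\qquad s\in[-1,1],$$
each with the measure $w\,ds$. Let $\|\delta\|\le1/2$ and $t=\delta[j]+\sigma\delta[l]$. On the first segment, $N(\delta-x)=2-\delta[j]+\max(0,s+t)$. Its integral over $s$ is $4-2\delta[j]+(1+t)^2/2$. The second segment gives the same expression with $-\delta$ in place of $\delta$. Together they contribute $w(9+t^2)$, and summing over the terms gives (4). Finally, $U$ is convex and even, so it is nondecreasing along rays. ∎

The next lemma contains all the analysis needed for our reductions.

**Lemma 9.** *Suppose we are given a frame bounded by $B$. For every probe $e$, with form $L_e$, suppose we are also given a concave piecewise linear function $\varphi_e:\mathbb R\to\mathbb R$. Assume that its number of pieces, its slopes, its breakpoints and $\varphi_e(0)$ are at most $B$ in absolute value. Let*
$$\Phi(z)=Q(z)+\sum_e\varphi_e(L_e(z)).$$
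*In time $B^{O(1)}$ one can construct an instance of $k$-Clustering in $\mathbb Z^d$, with all numbers bounded by $B^{O(1)}$, that is a yes-instance if $\min\Phi\le1$ and a no-instance if $\min\Phi\ge2$.*

*Proof.* We construct a measure whose clustering cost approximates $\Phi$, and then round it to a multiset.

*Rewriting $\Phi$.* Each $\varphi_e(t)$ is an affine function plus a sum of terms $w\min(t-\theta,0)$ with $w>0$, one for each breakpoint $\theta$. Consider such a term for the probe $(x,i,j)$, and put $\xi=\theta(g-g')/\|g-g'\|^2$. Then
$$\min(L_e(z)-\theta,0)=\min\bigl(\langle g,z_i-\xi\rangle,\langle g',z_j-\xi\rangle\bigr)-\langle g',z_j-\xi\rangle .$$
Absorb all affine terms into $Q$ by completing the square. This gives
$$\Phi(z)=C+\sum_iq_i(z_i-\zeta_i)+\sum w\min\bigl(\langle g,z_i-\xi\rangle,\langle g',z_j-\xi\rangle\bigr),\tag{5}$$
where the last sum runs over all probes and breakpoints. The quantities $|C|$, $\|\zeta_i\|$, $\|\xi\|$ and $\sum w$ are at most $K$. Moreover $\Phi(z)\ge\|z\|^2/B-K\|z\|-K$, so
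$$1+\|z\|^2\le K\bigl(1+\max(\Phi(z),0)\bigr).\tag{6}$$

*The measure.* Fix $\beta\in[1/K,1/4]$ with $d(2\beta)^{\bar p}<(2\sqrt d)^{-\bar p}$. By (1), if $\|c_l-a_l\|\le\beta$ for all $l$, then every point within Euclidean distance $\beta$ of $a_i$ is served by $c_i$.

Let $\mu_i$ and $U_i$ be given by Lemma 8 for $q_i$, and let $A=\sum_iU_i(0)$. Shrinking $\mu_i$ by a factor $\rho$ and multiplying its mass by $\rho^{2-\bar p}$ replaces $U_i(\delta)$ by $\rho^2U_i(\delta/\rho)$. For $\rho\ge1/K$ this preserves the conclusions of Lemma 8, and it multiplies the ratio of each mass to $A$ by $\rho^{-\bar p}$. We may therefore assume that each $\mu_i$ lies within distance $\beta/4$ of the origin and that
$$\mu_i(\mathbb R^d)\cdot\bigl(\beta/(2\sqrt d)\bigr)^{\bar p}\ge2A.\tag{7}$$

Let $\eta=B^{-O(1)}$ be small enough for the finitely many estimates below. The measure $\mu$ consists of two parts:

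- each anchor $\mu_i$, translated by $c_i^0=a_i+\eta\zeta_i$;
- for each term of the last sum in (5), an atom of mass $\eta w$ at $x+\eta\xi$.

Put $F(c)=\int\min_lN(c_l-x)\,d\mu(x)$.

*Locating the centroids.* We have $F(c^0)\le A+K\eta<2A$. Let $c$ be any tuple with $F(c)\le F(c^0)$. The $i$-th anchor lies within distance $\beta/2$ of $a_i$. So by (1) and (7), some centroid lies within distance $\beta$ of $a_i$. These $k$ balls are disjoint, so after renumbering $\|c_i-a_i\|\le\beta$ for all $i$.

The anchors then contribute $\sum_iU_i(c_i-c_i^0)$ to $F(c)$. Since each $U_i$ is minimized at $0$, we get $U_i(c_i-c_i^0)-U_i(0)\le K\eta$. By (4) and monotonicity along rays,
$$U_i(\delta)-U_i(0)\ge\min(\|\delta\|,1/K)^2/(2B).$$
Hence $\|c_i-a_i\|\le K\sqrt\eta$. It thus suffices to minimize $F$ over the tuples $c=a+\eta z$ with $z$ in a ball $Z$ of radius $K/\sqrt\eta$ around the origin.

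*Expanding the cost.* Let $z\in Z$. By (F2), an atom of the probe $(x,i,j)$ is served by $c_i$ or $c_j$. By (3), it contributes
$$\eta wN(a_i-x)+\eta^2w\min\bigl(\langle g,z_i-\xi\rangle,\langle g',z_j-\xi\rangle\bigr)\pm K\eta^3(1+\|z\|)^2 .$$
By (4), the $i$-th anchor contributes
$$U_i(0)+\eta^2q_i(z_i-\zeta_i)\pm K\eta^3(1+\|z\|)^3.$$
Put $F_0=A+\eta\sum wN(a_i-x)-\eta^2C$. Comparing with (5), and then using $z\in Z$ and (6), we obtain
$$\left|\frac{F(a+\eta z)-F_0}{\eta^2}-\Phi(z)\right|\le K\sqrt\eta\,(1+\|z\|^2)\le\frac{1+|\Phi(z)|}{20}.$$
If $\Phi(z)\le1$ for some $z$, then $z\in Z$ by (6), and so $\min F\le F_0+1.1\eta^2$. If $\Phi\ge2$ everywhere, then $\min F\ge F_0+1.85\eta^2$.

*Rounding.* Let $1/\tau$ be a large integer. Cut the segments into pieces of length at most $\tau$. There are at most $K/\tau$ pieces and atoms. Replace each by a point of $\tau\mathbb Z^d$ within distance $K\tau$. Give this point a mass that is a nonnegative multiple of $\tau^2$ and differs from the original mass by at most $\tau^2$.

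Both measures lie in a cube $[-K,K]^d$. We may restrict the centroids to this cube, because clamping their coordinates increases no distance. On the cube, $x\mapsto\min_lN(c_l-x)$ is bounded by $K$ and is Hölder continuous with exponent $\min(1,\bar p)$ and constant $K$. So rounding changes $\min F$ by at most $K\tau^{\min(1,\bar p)}$. This is less than $\eta^2/10$ for a suitable $\tau=B^{-O(1)}$.

Finally, multiply all coordinates by $1/\tau$ and all masses by $1/\tau^2$. We obtain a multiset of $B^{O(1)}$ integer vectors, and all costs are multiplied by $\tau^{-2-\bar p}$. For small $\tau$ the two cases are now separated by a gap of length more than $3$. Choose an integer $D$ in this gap; it is positive because $F_0\ge A-K\eta>0$. ∎

### 3.3 Realizing a graph

**Definition 10.** A frame *$\varepsilon$-realizes* $H$ if its probes are indexed by the tests of $H$, and there are a linear map $Y:(\mathbb R^d)^k\to\mathbb R^{V(H)}$ and numbers $\lambda_e\in\{-1/\bar p,1/\bar p\}$ such that:

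- **(R1)** $Q(z)\ge\sum_e\ell_e(Yz)^2$ for all $z$, and every $y$ has a preimage $z$ for which equality holds;
- **(R2)** $|\lambda_eL_e(z)-\ell_e(Yz)|\le\varepsilon\sqrt{Q(z)}$ for all $e$ and $z$.

**Theorem 11.** *Let $H$ be $K_{m,m}$ or the $2m\times m$ grid. Suppose that for every $\varepsilon\in(0,1)$ we can construct, in time $(kd/\varepsilon)^{O(1)}$, a frame with $k$ base points in $\mathbb R^d$ that $\varepsilon$-realizes $H$ and is bounded by $(kd/\varepsilon)^{O(1)}$. Then the question whether $G$ has an $m$-clique reduces in polynomial time to $k$-Clustering in $\mathbb Z^d$.*

*Proof.* Take the sets $S_e\subseteq[-T,T]$ of Lemma 6, where $T\ge1$. Let $J$ be the number of tests, and take a frame for $\varepsilon=1/(10T^2J^2)$. Define
$$\psi_e(t)=\min_{s\in S_e}(s^2-2st)=\operatorname{dist}(t,S_e)^2-t^2 .$$
This function is concave, piecewise linear and $2T$-Lipschitz, and $\psi_e(t)\ge-2T|t|$. Apply Lemma 9 with $\varphi_e(t)=\psi_e(\lambda_et)$ and a sufficiently large polynomial bound $B$. By (R2),
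$$\Phi(z)=\Bigl(Q(z)-\sum_e\ell_e(Yz)^2\Bigr)+\mathcal E(Yz)\pm2TJ\varepsilon\sqrt{Q(z)}.\tag{8}$$

Suppose $G$ has an $m$-clique. Take $y$ with $\mathcal E(y)=0$, and a preimage $z$ with equality in (R1). Then $Q(z)\le JT^2$, and (8) gives $\Phi(z)\le1$.

Suppose $G$ has no $m$-clique. If $\sqrt{Q(z)}\le5TJ$, then (8) and (R1) give $\Phi(z)\ge4-1=3$. Otherwise, note that $|\lambda_eL_e(z)|\le2\sqrt{Q(z)}$ by (R1) and (R2). Hence
$$\Phi(z)\ge Q(z)-4TJ\sqrt{Q(z)}\ge5T^2J^2\ge2 .$$
So $\min\Phi\ge2$, and Lemma 9 gives the reduction. ∎

## 4 Algorithms and lower bounds for $0<p<\infty$

It remains to construct frames. For finite $p$, the gradient of $N$ at $v$ has coordinates $p\operatorname{sgn}(v[j])|v[j]|^{p-1}$. In each construction, (F1) is immediate from the formulas.

### 4.1 Dimension at least three

We put the base points on two skew lines, so that each cell of the first line touches each cell of the second. A Hadamard matrix then lets one centroid carry $\Omega(d)$ variables.

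*Proof of Theorem 1 for $0<p<\infty$.* Let $\kappa=\lfloor k/2\rfloor$, and let $r$ be the largest power of two with $2r+1\le d$. Then $\kappa r\ge kd/12$. By padding, assume that $k=2\kappa$, $d=2r+1$ and $m=\kappa r$. Let $h_1,\dots,h_r\in\{-1,1\}^r$ be the rows of Sylvester's Hadamard matrix, so that $\sum_s\langle h_s,v\rangle^2=r\|v\|^2$.

Write points as triples in $\mathbb R^r\times\mathbb R^r\times\mathbb R$. The base points are
$$a_i=(4i\,\mathbf e_1,\,0,\,0),\qquad b_j=(0,\,4j\,\mathbf e_1,\,2W),\qquad i,j\in[\kappa].$$
The first block of each $a_i$ and the second block of each $b_j$ are *soft*, and their coordinates get weight $2mr$. All other coordinates are *stiff* and get a weight $\Lambda\ge1$, chosen below.

The two sides of $H=K_{m,m}$ are copies of $[\kappa]\times[r]$. Define $Y$ by
$$y_{i,s}=\langle h_s,\ \text{soft block of }z_{a_i}\rangle,\qquad y'_{j,t}=\langle h_t,\ \text{soft block of }z_{b_j}\rangle .$$
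The soft coordinates determine $y$ bijectively, and by (2) they contribute exactly $\sum_e\ell_e(y)^2$ to $Q$. This proves (R1).

For $(i,s)$, $(j,t)$ and $\sigma=\pm1$, the probe for $a_i$ and $b_j$ is
$$x=(4i\,\mathbf e_1+h_s,\ 4j\,\mathbf e_1+\sigma h_t,\ \omega).$$
It is equidistant from $a_i$ and $b_j$ when
$$\omega^p-(2W-\omega)^p=N(4i\,\mathbf e_1+h_s)-N(4j\,\mathbf e_1+\sigma h_t).$$
The right side has absolute value at most $(4\kappa+1)^p$. As $\omega$ runs through $[W/2,3W/2]$, the left side increases from $-(3^p-1)(W/2)^p$ to $(3^p-1)(W/2)^p$. So a solution $\omega$ exists in this interval for a suitable $W=O(\kappa)$ with $W\ge2$.

All coordinates of $a_i-x$ and $b_j-x$ have absolute value at least $1$, which gives (F3). Replacing $a_i$ by another $a_{i'}$ changes one term of the distance from $1$ to at least $3^p$, and the same holds for $b_j$. The last coordinates of $g$ and $g'$ are $-p\omega^{p-1}$ and $p(2W-\omega)^{p-1}$. This gives (F2).

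The first block of $g$ is $-ph_s$, and the second block of $g'$ is $-p\sigma h_t$. Hence
$$-L(z)/p=y_{i,s}-\sigma y'_{j,t}\pm M\|z_{\rm stiff}\|,$$
where $M=(kd)^{O(1)}$ does not depend on $\Lambda$, and we may take $M\ge1$. Since $\|z_{\rm stiff}\|\le\sqrt{Q(z)/\Lambda}$, the choice $\Lambda=(M/\varepsilon)^2$ gives (R2). Theorem 11 completes the proof. ∎

### 4.2 The plane for $p<1$

When $p<1$, one long move along an axis is cheaper than two moves of the same total length. A point that nearly shares its first coordinate with one base point and its second with another can therefore be closest to exactly these two.

*Proof of Theorem 2.* By padding, assume $k=2m$. Take $a_i=(iW,iW)$ and $q_i(\delta)=2m\|\delta\|^2$ for $i\in[2m]$, where $W$ is large. The sides of $H=K_{m,m}$ are the indices $i\le m$ and $j>m$. Put $y_i=z_i[1]$ and $y_j=z_j[2]$. Then (R1) follows from (2).

For $i\le m<j$ and $\sigma=\pm1$, let $\Delta=(j-i)W$ and take the probe $x=(iW+1,\ jW+\sigma\omega)$. We have
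$$a_i-x=(-1,\,-\Delta-\sigma\omega),\qquad a_j-x=(\Delta-1,\,-\sigma\omega).$$
The two distances are equal when
$$\omega^p-1=(\Delta+\sigma\omega)^p-(\Delta-1)^p .$$
For $\omega\in[1/2,2]$, the right side and its derivative are $O(W^{p-1})$. So for large $W$ there is a unique solution in this interval, and it satisfies $\omega=1+O(W^{p-1})$. This gives (F3).

For $l\notin\{i,j\}$, put $\alpha=|l-i|\ge1$ and $\beta=|l-j|\ge1$. Since $j-i\le\alpha+\beta$,
$$N(a_l-x)-N(a_i-x)\ge\bigl(\alpha^p+\beta^p-(\alpha+\beta)^p\bigr)W^p-O(1)\ge(2-2^p)W^p-O(1).$$
The last step uses that the bracket increases in both $\alpha$ and $\beta$. Up to errors $O(W^{p-1})$, the gradients are $g=(-p,0)$ and $g'=(0,-\sigma p)$. Thus (F2) holds for large $W$, and
$$-L(z)/p=y_i-\sigma y_j\pm O(W^{p-1})\|z\| .$$
As $\|z\|\le\sqrt{Q(z)}$, condition (R2) holds for a suitable $W=O(\varepsilon^{-1/(1-p)})$. Theorem 11 completes the proof. ∎

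### 4.3 The plane for $p\ge1$

*Proof of the lower bound in Theorem 3 for finite $p$.* By padding, assume $k=2m^2$. Let $H$ be the $2m\times m$ grid, and place the base point of its vertex $(i,j)$ at $(2i,2j)$. The soft coordinate of this vertex is the first if $i+j$ is even, and the second otherwise. The soft coordinate of a vertex $v$ gets weight $2\deg(v)$, and its other coordinate gets weight $\Lambda=16/\varepsilon^2$. Let $y_v$ be the soft coordinate of $z_v$. Then (R1) follows from (2).

Let $a$ and $b=a+2\mathbf e$ be neighboring base points, where $\{\mathbf e,\mathbf f\}=\{\mathbf e_1,\mathbf e_2\}$. For $\sigma=\pm1$ and a small $\gamma\in(0,1/2]$, take the probe
$$x=a+\mathbf e+\sigma(1-\gamma)\mathbf f .$$
It is at distance $1+(1-\gamma)^p$ from both $a$ and $b$. Every other base point is at distance at least $1+(1+\gamma)^p$ or at least $3^p+(1-\gamma)^p$, so it is farther by at least $\gamma$. Also $g-g'=-2p\,\mathbf e$. Thus (F2) and (F3) hold. The form of the probe satisfies
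$$-L(z)/p=\langle\mathbf e,z_a+z_b\rangle+\sigma(1-\gamma)^{p-1}\langle\mathbf f,z_a-z_b\rangle .$$
One of $a,b$ is soft along $\mathbf e$, and the other is soft along $\mathbf f$. So, up to an overall sign, the two values of $\sigma$ give $y_a+y_b$ and $y_a-y_b$. The error is at most $(O(\gamma)+2/\sqrt\Lambda)\sqrt{Q(z)}$. Taking $\gamma$ to be a small constant times $\varepsilon$ gives (R2), and Theorem 11 applies. ∎

The matching algorithm for $p=1$ is a routine application of the following special case of the theorem of Marx and Pilipczuk on Disjoint Network Coverage.

**Proposition 12 ([10]).** *Consider a planar graph on $\nu$ vertices with positive edge lengths, and a set of clients, each having a vertex, a radius and a nonnegative prize. A set of vertices collects a client if one of them is within the client's radius of the client's vertex. The maximum total prize collected by $k$ vertices can be computed in time $\nu^{O(\sqrt k)}$ times a polynomial in the input length.*

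*Proof of the upper bound in Theorem 3 for $p=1$.* Optimal centroids can be chosen as coordinatewise medians of their clusters. They are then vertices of the grid formed by the horizontal and vertical lines through $X$. This planar graph has at most $n^2$ vertices, and its shortest-path distance is $\operatorname{dist}_1$. We may assume it has at least $k$ vertices, since otherwise the optimum is $0$.

For $x\in X$, let $0=r_0<\dots<r_t$ be the distinct distances from $x$ to the vertices. For each $j<t$, create a client at $x$ with radius $r_j$ and prize $r_{j+1}-r_j$. From these clients, the centroids collect exactly $r_t-\min_i\operatorname{dist}_1(x,c_i)$. So maximizing the prize minimizes the cost, and Proposition 12 applies. ∎

## 5 The $L_0$ distance

For the Hamming distance our reductions are combinatorial. We describe a vector by listing some of its entries and leaving the others *blank*. Its *gain* is the largest number of listed entries that it shares with a single centroid.

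Deciding whether $k$ centroids can achieve a total gain of at least $\Gamma$ reduces to $k$-Clustering as follows. Take $kd+1$ copies of each vector, and fill all blanks with pairwise distinct new integers, a padding device also used in [6]. Let $n$ be the resulting number of vectors. The centroids match at most $kd$ filled blanks in total. So centroids of total gain $\Gamma'$ have cost between $dn-(kd+1)\Gamma'-kd$ and $dn-(kd+1)\Gamma'$. The threshold $D=dn-(kd+1)\Gamma$ therefore gives an equivalent instance.

*Proof of Theorem 1 for $p=0$.* Let $\kappa=\lfloor k/2\rfloor$ and $r=\lfloor(d-1)/2\rfloor$. Since $\kappa r\ge kd/12$, we may assume $m=\kappa r$. Number the coordinates $0,\dots,d-1$.

A *slot* is a pair $(i,s)\in[k]\times[d-1]$. It has its own *symbol* for each vertex of $G$, and this symbol is used only in coordinate $s$. The slots with $i\le\kappa$ and $s\le r$ are *left*. Those with $\kappa<i\le2\kappa$ and $r<s\le2r$ are *right*. Number the slots of each side from $1$ to $m$.

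The symbol of $v$ in the $a$-th left slot *conflicts* with the symbol of $w$ in the $b$-th right slot if $a=b$ and $v\ne w$, or if $a\ne b$ and $vw\notin E(G)$. One symbol per slot can be chosen without conflicts exactly when $G$ has an $m$-clique.

We create three kinds of vectors.

1. For each $i\in[k]$, there are $M_1$ vectors with the *tag* $i$ in coordinate $0$.
2. For each symbol of each slot $(i,s)$, there are $M_2$ vectors containing the tag $i$ and this symbol.
3. For each conflict, there is one vector containing its two symbols. We add vectors containing a single symbol until each symbol of a left or right slot occurs in exactly $\Delta=m|V(G)|$ vectors of this kind.

Let $n_2$ and $n_3$ be the numbers of vectors of the last two kinds. Choose $M_2>2n_3$, and then $M_1>2(n_2+n_3)$.

Consider centroids of maximum gain. No vector gains more than $2$, so by the choice of $M_1$ all $k$ tags are used. Say that $c_i$ has tag $i$. A vector of the second kind then gains $2$ if $c_i$ contains its symbol, and $1$ otherwise. By the choice of $M_2$, every entry $c_i[s]$ is a symbol of the slot $(i,s)$.

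Chosen symbols of left and right slots lie in different centroids. Hence a vector of the third kind gains $1$ if it contains a chosen symbol, and $0$ otherwise. These vectors together gain $2m\Delta$ minus the number of conflicts between chosen symbols. Thus the gain $kM_1+n_2+k(d-1)M_2+2m\Delta$ is attainable if and only if $G$ has an $m$-clique. ∎

In the plane we reduce from Biclique, which asks whether a bipartite graph has $m$ vertices on each side inducing a complete bipartite graph. This problem is well known to be NP-hard, and Lin [8] proved it W[1]-hard parameterized by $m$.

*Proof of Theorem 4.* We may assume that both sides of the given graph have at least $m$ vertices. Replace each vertex by two copies with the same adjacencies, and put $k=2m$. For every nonadjacent pair of a left copy $u$ and a right copy $v$, create the vector $(u,v)$. Add vectors $(u,\text{blank})$ and $(\text{blank},v)$ until every copy occurs in the same number $\Delta\ge1$ of vectors.

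The total gain of centroids $(u_i,v_i)$, $i\in[k]$, is at most $2k\Delta$. Equality holds exactly when the $u_i$ are distinct left copies, the $v_i$ are distinct right copies, and $u_i$ is adjacent to $v_j$ for all $i\ne j$. The copies of the vertices of a biclique satisfy these conditions.

Conversely, suppose equality holds. Let $U$ and $V$ be the sets of originals of the $u_i$ and of the $v_i$. Call an original *single* if exactly one of its copies is used. Since $k$ is even, the numbers of single vertices in $U$ and $V$ are even, say $2\alpha$ and $2\beta$. Then $|U|=m+\alpha$ and $|V|=m+\beta$.

If $u\in U$ and $v\in V$ are nonadjacent, then every used copy of $u$ shares a centroid with every used copy of $v$. So the nonadjacent pairs form a matching on single vertices, of size at most $\min(2\alpha,2\beta)\le\alpha+\beta$. Delete one end of each such pair, using at most $\alpha$ deletions in $U$ and at most $\beta$ in $V$. What remains is complete bipartite, with at least $m$ vertices on each side. ∎

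## 6 The $L_\infty$ distance

We begin with the upper bound in Table 1. For each $x\in X$, consider the $2kd$ affine functions $\pm(c_i[j]-x[j])$ on $\mathbb R^{kd}$, and the hyperplanes on which two of them agree. The cost is affine and nonnegative on each cell of the resulting arrangement. The arrangement contains all hyperplanes $c_i[j]=x[j]$, so no cell contains a line, and the minimum is attained at a vertex. Trying all vertices takes $(nkd)^{O(kd)}$ arithmetic operations.

*Proof of Theorem 3 for $p=\infty$.* The linear bijection $\pi(s,t)=(s+t,s-t)$ maps $\mathbb Z^2$ into itself. It satisfies $\|\pi v\|_\infty=\|v\|_1$ and $\|\pi v\|_1=2\|v\|_\infty$. So the planar problems for $p=1$ and $p=\infty$ reduce to each other with the same $k$. ∎

In higher dimensions, the form of a probe involves only one coordinate of each of its two centroids. To obtain both sums and differences, we store each variable in a triple of coordinates as $(y,-y,y)$.

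*Proof of Theorem 1 for $p=\infty$.* Let $\kappa=\lfloor k/2\rfloor$ and $r=\lfloor d/3\rfloor$, so that $\kappa r\ge kd/15$. By padding, assume that $k=2\kappa$, $d=3r$ and $m=\kappa r$. Index the coordinates by $[r]\times[3]$, and let $W=5\kappa$.

For $i,j\in[\kappa]$, the base point $a_i$ has first triple $(2i,-2i,0)$ and all other coordinates $0$. The base point $b_j$ has first triple $(W,\,2W+2j,\,W-2j)$ and all other coordinates $W$. With $\Lambda=4/\varepsilon^2$, every base point gets the form
$$q(\delta)=\sum_{s=1}^r\Bigl(\tfrac m2(\delta[s,1]-\delta[s,2])^2+\Lambda(\delta[s,1]+\delta[s,2])^2+\Lambda(\delta[s,1]-\delta[s,3])^2\Bigr).$$
Define $y_{i,s}=(z_{a_i}[s,1]-z_{a_i}[s,2])/2$, and define $y'_{j,t}$ from $z_{b_j}$ in the same way. Then (R1) holds for $H=K_{m,m}$ by (2), with equality when all triples have the shape $(y,-y,y)$.

In general, the three entries of a triple differ from $y,-y,y$ by at most $\frac12$, $\frac12$ and $\frac32$ times $\sqrt{Q(z)/\Lambda}$, respectively. In particular $q(\delta)=\Omega(\|\delta\|^2)$, so (F1) holds.

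Fix $i$ and $j$, and put $R=W+i+j$. Let $x^\circ$ have first triple $(2i+R,\,-2i+R,\,W-2j-R)$ and all other coordinates $W/2$. The first triples of $x^\circ-a_i$ and $b_j-x^\circ$ are
$$(R,\,R,\,-i-3j)\qquad\text{and}\qquad(-3i-j,\,R,\,R).$$
All their other entries equal $W/2$. For $i'\ne i$, the first two entries of $x^\circ-a_{i'}$ are $R+2(i-i')$ and $R-2(i-i')$. For $j'\neq j$, the second and third entries of $b_{j'}-x^\circ$ are $R+2(j'-j)$ and $R-2(j'-j)$. So on the first triple alone, every other base point is at distance at least $R+2$ from $x^\circ$.

For $s,t\in[r]$, choose $\alpha\in\{(s,1),(s,2)\}$ and let $\beta=(t,3)$. Obtain the probe $x$ from $x^\circ$ by setting
$$x[\alpha]=a_i[\alpha]+R+\tfrac12,\qquad x[\beta]=b_j[\beta]-R-\tfrac12 .$$
The vector $x-a_i$ has entry $R+\frac12$ at $\alpha$, and $b_j-x$ has entry $R+\frac12$ at $\beta$. All their other entries have absolute value at most $R$. Indeed, the only other entries that changed are $(b_j-x)[\alpha]$ and $(x-a_i)[\beta]$, and each now equals $R-\frac12$ or has absolute value at most $4\kappa+\frac12$.

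Each coordinate of the first triple moved by at most $\frac12$, so all other base points are at distance at least $R+\frac32$. The gradients are $g=-\mathbf e_\alpha$ and $g'=\mathbf e_\beta$. This gives (F2) and (F3).

Finally, $-L(z)=z_{a_i}[\alpha]+z_{b_j}[\beta]$. For the two choices of $\alpha$, this equals $y_{i,s}+y'_{j,t}$ and $-y_{i,s}+y'_{j,t}$, with error at most $2\sqrt{Q(z)/\Lambda}=\varepsilon\sqrt{Q(z)}$. So (R2) holds, and Theorem 11 completes the proof. ∎

## 7 Conclusion and open problems

Under the Clique Hypothesis, we have determined the exponent of $k$-Clustering up to a constant factor for all $k,d\ge2$, for rational $p\in(0,1]$ and for $p=\infty$. For $p\in(0,1]$, the brute-force exponent of [6] can be improved by more than a constant factor in exactly one case, namely $p=1$ and $d=2$.

Two planar gaps remain. For $1<p<\infty$ with $p\neq2$, we prove only the lower bound $\Omega(\sqrt k)$. The median argument no longer gives a short list of candidate centroids, and we have no matching algorithm. For $p=0$, our reduction is linear in the parameter but starts from Biclique. Does the exponent $\Omega(k)$ follow from the Clique Hypothesis in this case too?

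Finally, the degree of the polynomial in Theorem 2 grows without bound as $p\to1$, so the constant in the lower bound $\Omega(k)$ tends to zero. Is there a lower bound $n^{ck}$ with one constant $c>0$ for all $0<p<1$, or does the problem become gradually easier as $p$ approaches $1$?
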